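\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}

\title{The Square Root Is the Threshold for Dimension Reduction\\
Preserving a Function of the 1-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

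\begin{document}
\maketitle

\begin{abstract}
Given $N$ points with the 1-norm, we ask how many coordinates are needed to realize a
concave function of their distances up to a constant factor. For the power $t^\alpha$
with $\alpha\le 1/2$, it is classical that $O(\ln N)$ coordinates suffice. We prove that
this is false for every $\alpha>1/2$, even for nonlinear maps that depend on the points.
For $1/2<\alpha<1$, the dimension needed lies between two powers of $\ln N$, with
exponents $\frac1{2(1-\alpha)}-(\alpha-\frac12)$ and $\frac1{2(1-\alpha)}$, up to powers
of $\ln\ln N$. The lower bound holds for every target metric that is a sum of concave
functions of the coordinate differences, and it disproves a conjecture of Bartal and
Gottlieb. The upper bound holds with the 1-norm on the target, with distortion
$1+\epsilon$, and with the doubling dimension in place of $\ln N$. For a general concave
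function, one growth index decides whether the dimension is nearly logarithmic, a higher
power of the logarithm, or larger than every such power.
\end{abstract}

\noindent\textbf{MSC:} 46B85, 46B09, 60D05, 68R12.\\
\textbf{Keywords:} dimension reduction, embeddings of finite metric spaces, metric
transforms, snowflakes, hyperplane arrangements, doubling dimension.

\section{Introduction}

By the lemma of Johnson and Lindenstrauss~\cite{JL}, any $N$ points of Euclidean space
can be placed in $\R^k$, with $k=O(\epsilon^{-2}\ln N)$, so that no distance changes by
more than a factor $1\pm\epsilon$. The 1-norm admits nothing comparable. Brinkman and
Charikar~\cite{BC}, and then Lee and Naor~\cite{LN}, exhibit $N$-point subsets of
$\ell_1$ that need dimension $N^{\Omega(1/L^2)}$ to embed back into $\ell_1$ with
distortion $L$.

One response is to give up the metric on the target and only estimate distances, as
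Indyk~\cite{Indyk} does with medians of Cauchy projections. Casey~\cite{Casey} keeps a
metric and changes what it has to reproduce. Call a function $\mu:[0,\infty)\to[0,\infty)$
a \emph{transform} if it is continuous, concave, nondecreasing, and vanishes exactly at 0.
For an $N$-point set $P\subset\R^D$, the problem is to find $F:P\to\R^k$ with
\begin{equation}\label{eq:goal}
\mu(\norm{x-y}_1)\le\rho(F(x),F(y))\le L\,\mu(\norm{x-y}_1)\qquad\text{for all }x,y\in P,
\end{equation}
where $k$ is a small power of $\ln N$ and $\rho$ is a \emph{coordinatewise metric}:
\[
\rho(u,v)=\sum_{j=1}^k\xi_j(\abs{u_j-v_j})\qquad\text{with each $\xi_j$ a transform.}
\]
The 1-norm is one such metric. Casey obtains~\eqref{eq:goal} from a Cauchy matrix for one
particular $\mu$, comparable to $\ln(1+\sqrt t)$, and for pairs that are not too close.
One would like $\mu$ to be as close to the identity as possible. We ask how close it can
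be, and at what cost in dimension, when $F$ is unrestricted.

The basic examples are the \emph{snowflakes} $\mu(t)=t^\alpha$. If $\alpha\le1/2$, the
metric $\norm{x-y}_1^\alpha$ is Euclidean~\cite{Schoenberg}, so~\cite{JL,FLM} embed it in
$\ell_1^k$ with $k=O(\ln N)$. For larger $\alpha$, the known results use the
\emph{doubling dimension} of $P$, the least $h$ such that each ball of $P$ is covered by
$2^h$ balls of $P$ of half the radius. Always $h\le\log_2N$. Gottlieb and
Krauthgamer~\cite{GK} embed snowflakes of subsets of $\ell_1$ with distortion
$1+\epsilon$ in a dimension doubly exponential in $h$. Bartal and Gottlieb~\cite{BG}
improve this to a polynomial in $h$, for $\ell_p$ with $1\le p\le2$. They
conjecture~\cite[section~4.3]{BG} that a nearly linear dependence is possible, as it is
for $p=2$ by work of Bartal, Recht, and Schulman~\cite{BRS}.

We know of no earlier superlogarithmic lower bound for this problem with $\alpha<1$. The
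examples of~\cite{BC,LN} cannot give one: Lee, Mendel, and Naor~\cite{LMN} show that their
snowflakes embed in Hilbert space with bounded distortion. Naor and Ren~\cite{NR} find a
threshold for embedding Euclidean snowflakes into $\ell_p^k$, but their obstruction needs
$p>2$.

We show that $\alpha=1/2$ is exactly where logarithmic dimension ends, and we nearly
determine the dimension beyond that point. For $1/2<\alpha<1$, set
\[
c_+(\alpha):=\frac1{2(1-\alpha)}\qquad\text{and}\qquad
c_-(\alpha):=\frac1{2(1-\alpha)}-\Big(\alpha-\frac12\Big).
\]

\begin{thm}\label{thm:main}
Let $1/2<\alpha<1$ and $\mu(t)=t^\alpha$. Fix any $L>1$, and let $N\to\infty$.
\begin{enumerate}
\item Every $N$-point subset of $\ell_1$ has a map satisfying~\eqref{eq:goal}, with $\rho$
given by the 1-norm and $k\le(\ln N)^{c_+(\alpha)+o(1)}$.
\item For some $N$-point subset of $\ell_1$, every map and every coordinatewise metric
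satisfying~\eqref{eq:goal} have $k\ge(\ln N)^{c_-(\alpha)-o(1)}$.
\end{enumerate}
\end{thm}

Theorems~\ref{thm:upper} and~\ref{thm:lower} are more precise, and the first has $h$ in
place of $\ln N$. Since $c_--1=\alpha(c_+-1)>0$, the conjecture of Bartal and Gottlieb
fails in $\ell_1$ for every $\alpha>1/2$. Both exponents tend to 1 as $\alpha\to1/2$,
their ratio tends to 1 as $\alpha\to1$, and $c_-\ge\frac78c_+$ throughout. Unlike Casey's
maps, those in the first part are nonlinear and depend on $P$.

The powers govern all other transforms. Define the \emph{index} of $\mu$, a version of the
upper Matuszewska index, by
\[
\alpha(\mu):=\inf\Big\{\beta>0:\ \sup_{t>0,\ \lambda\ge1}
\frac{\mu(\lambda t)}{\lambda^\beta\mu(t)}<\infty\Big\}\in[0,1].
\]
Theorem~\ref{thm:regimes} shows that the best exponent of $\ln N$ equals 1 exactly when
$\alpha(\mu)\le1/2$, and is finite exactly when $\alpha(\mu)<1$. Casey's transform has
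index $1/2$, so it sits on the first boundary. For powers of the $p$-norm with $p<2$, the
threshold is $p/2$ (corollary~\ref{cor:lp}).

We have not closed the gap between the two exponents. The construction pays once for
sampling and once for smoothing, while our example forces a map to pay one price or the
other. This suggests the following.

\begin{conj}
The first part of theorem~\ref{thm:main} holds with $c_-(\alpha)$ in place of
$c_+(\alpha)$.
\end{conj}

\section{Overview of the Proof}\label{sec:overview}

This section explains where the two exponents come from and which ingredients are
borrowed. Only the definitions in it are used later.

Put $\psi(t):=1-e^{-t}$. Place an independent Poisson process of rate $1/2$ on each axis
of $\R^D$. A \emph{random parity} $\chi:\R^D\to\{-1,1\}$ takes a uniform sign at the
origin, and changes sign whenever a coordinate crosses a point of its process. Then
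\begin{equation}\label{eq:parity}
\E\abs{\chi(x)-\chi(y)}=\psi(\norm{x-y}_1).
\end{equation}
This is a continuous form of the parity tests of Kushilevitz, Ostrovsky, and
Rabani~\cite{KOR}. The function $t^\alpha$ is a superposition of dilates of $\psi$, and
Assouad's method~\cite{Assouad} lets distant scales share coordinates. It is therefore
enough to reproduce $\psi$, with an error that is small compared with $t^\alpha$.

As in~\cite{GK,BG}, we first treat a net and then extend. About $h/\tau$ parities
reproduce $\psi$ on a $\tau$-net. The main step is to pass to all of $P$ so that points at
distance $t\le\tau$ move apart by at most about
\[
\min\{\sqrt{\tau t},\ \sqrt h\,t\}.
\]
The first bound is of the kind in Minty's extension theorem~\cite{Minty}, and the second
is of the kind in the extension theorem of~\cite{JL}. We obtain both at once, from a
saddle point problem regularized by entropy. The ratio to $t^\alpha$ is largest at
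$t=\tau/h$. It is small there once $(h/\tau)^{1-\alpha}\gg\sqrt h$, and this gives $c_+$.

For the lower bound, take $D$ nearly orthogonal unit vectors $g_i\in\R^n$, with $D$ a
power of $n$. The hyperplanes $g_i^\perp$ cut $\R^n$ into cells, and each cell is labeled
by a point of $\{-1,1\}^D$. Our set consists of these labels with any $O(n)$ entries
changed, so that $\ln N=O(n\ln D)$. We measure distances by
\[
d(x,y):=\norm{x-y}_1/(2D)\in[0,1].
\]
Let $f$ map this set to $\R^k$ with $\norm{f(x)-f(y)}_1\le d(x,y)^\alpha$. After Gaussian
averaging, the gradient of each coordinate $f_j$ is a combination of the $g_i$, weighted
by the mean jumps of $f_j$ across the hyperplanes. To keep typical cells apart, these
gradients must have total length of order 1. There are three ways to try.
\begin{itemize}
\item The coordinates spread their jumps over $n$ or more hyperplanes each. Cancellation
among the $g_i$ then loses a factor $\sqrt n$. The jumps total at most $D^{1-\alpha}$, so
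this fails if $D^{1-\alpha}\ll\sqrt n$.
\item They use $m$ hyperplanes each, with $1\ll m\ll n$. Points at distance $1/m$ then
move apart by about $m^{-1/2}$. This fails because $\alpha>1/2$.
\item They use about one hyperplane each. By slightly shifting those $k$ hyperplanes, we
change $n$ entries of a label and move its image by about $n/k$. This fails if
$n/k\gg(n/D)^\alpha$.
\end{itemize}
Taking $D$ just below $n^{c_+}$ forces $k$ to be at least about $n(D/n)^\alpha$, which
gives $c_-$. The loss of $\sqrt n$ is related to the linear obstructions to factoring
Euclidean subspaces of $L_1$ found by Figiel, Johnson, and Schechtman~\cite{FJS}. The
second case is modeled on Bourgain's theorem on noise sensitivity~\cite{Bourgain}, which
Khot and Naor~\cite{KN} apply to embeddings. We use neither result.

The next section deduces the theorems from two propositions, which are proved in
sections~\ref{sec:upper} and~\ref{sec:lower}. Appendix~\ref{app} holds three standard
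estimates. We write $\abs{v}$ for the Euclidean length of a vector. The constant $C$ may
change from line to line and may depend on $\alpha$; any other dependence is indicated.

\section{Finishing the Proof}

We begin with the two halves of theorem~\ref{thm:main}.

\begin{thm}[Construction]\label{thm:upper}
Let $1/2<\alpha<1$ and $0<\epsilon<1$. Let $P\subset\R^D$ be finite, with doubling
dimension at most $h$ in the 1-norm, where $h\ge2$. There is $F:P\to\R^k$ with
\[
(1-\epsilon)\norm{x-y}_1^\alpha\le\norm{F(x)-F(y)}_1\le(1+\epsilon)\norm{x-y}_1^\alpha
\]
for all $x,y\in P$, and $k\le C(\epsilon)\,h^{c_+}(\ln h)^{1+c_+}$.
\end{thm}

\begin{proof}
It suffices to obtain error $C\epsilon$ for small $\epsilon$. Let $r_i=(1+\epsilon)^i$ and
\[
\Sigma(t):=\sum_{i\in\Z}r_i^\alpha\,\psi(t/r_i).
\]
This function is increasing, $\Sigma(1)\ge1/2$, and
$\Sigma((1+\epsilon)t)=(1+\epsilon)^\alpha\Sigma(t)$. Hence $\Sigma(t)$ is within a factor
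$1+\epsilon$ of $\Sigma(1)t^\alpha$, and it is enough to approximate $\Sigma$.

Let $T=(1+\epsilon)^J$, with the integer $J$ and the parameter $\tau$ chosen below. Apply
proposition~\ref{prop:scale} to each $P/r_i$. Regard the results as maps $f_i:P\to\R^m$,
translated to vanish at a common point of $P$. Set
\[
F:=\bigoplus_{a=1}^{2J}\ \sum_{i\equiv a\ (\mathrm{mod}\ 2J)}r_i^\alpha f_i,
\qquad k=2Jm.
\]
The estimates that follow also show that these series converge.

Fix $x\ne y$, and put $t=\norm{x-y}_1$ and $s_i=t/r_i$. The set
$W=\{i:1/T<s_i\le T\}$ meets each residue class once. Using~\eqref{eq:scale2} on $W$
and~\eqref{eq:scale1} off $W$,
\[
\big|\norm{F(x)-F(y)}_1-\Sigma(t)\big|
\le\epsilon\Sigma(t)+3t^\alpha\sum_{i\notin W}\frac{\min\{1,s_i\}}{s_i^\alpha}
+t^\alpha\sum_{i\in\Z}\frac{\omega(s_i)}{s_i^\alpha}.
\]
The first sum is at most $C(\epsilon)T^{\alpha-1}$, and we fix $J$ to make it at most
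$\epsilon$. Because $1/2<\alpha<1$, the terms of the second sum decay geometrically on
both sides of $s=\tau/h$. That sum is therefore at most
\[
C(\epsilon)\sqrt{\ln m}\;\tau^{1-\alpha}h^{\alpha-1/2}.
\]
Take $\tau=\delta\,(h^{2\alpha-1}\ln h)^{-c_+}$. Then $\ln m\le C(\epsilon)\ln(h/\delta)$,
so the last display is at most $C(\epsilon)\delta^{1-\alpha}\sqrt{\ln(2/\delta)}$. We fix
$\delta$ to make this at most $\epsilon$. Now $F/\Sigma(1)$ has error $C\epsilon$. The
bound on $k$ follows from~\eqref{eq:m} and the identity $1+(2\alpha-1)c_+=c_+$.
\end{proof}

\begin{thm}[Obstruction]\label{thm:lower}
Let $1/2<\alpha<1$ and $L\ge1$. For all sufficiently large $N$, there are $D$ and
$P\subset\{-1,1\}^D$ with $\abs P\le N$ and the following property. If $\rho$ is a
coordinatewise metric and $F:P\to\R^k$ satisfies
\begin{equation}\label{eq:weak}
d(x,y)/L\le\rho(F(x),F(y))\le d(x,y)^\alpha\qquad\text{for all }x,y\in P,
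\end{equation}
then $k\ge(\ln N)^{c_-}/(\ln\ln N)^C$.
\end{thm}

\begin{rem}
Since $d\le d^\alpha$, condition~\eqref{eq:goal} for $\mu(t)=t^\alpha$
implies~\eqref{eq:weak} after $\rho$ is rescaled. Points may be added to make $\abs P=N$.
\end{rem}

\begin{proof}
Put $A=6\alpha/(2\alpha-1)$ and
\[
n=\Big\lfloor\frac{\ln N}{(\ln\ln N)^2}\Big\rfloor,\qquad
D=\Big\lfloor\Big(\frac{\sqrt n}{\ln^An}\Big)^{1/(1-\alpha)}\Big\rfloor.
\]
For large $N$, proposition~\ref{prop:poincare} applies. It gives a set $P$ with
$\abs P\le(D+1)^{17n}\le N$ and a random point $X\in P$. If $X'$ is an independent copy,
then $\E\,d(X,X')=1/2$. We may assume $k\le D$, since otherwise $c_+>c_-$ gives the claim.

We first replace $\rho$ by the 1-norm. Let $a_j$ be a median of $F_j(X)$, and set
\[
f_j(x):=\tfrac12\sgn(F_j(x)-a_j)\,\xi_j(\abs{F_j(x)-a_j}).
\]
Transforms are subadditive and nondecreasing, so
$\abs{f_j(x)-f_j(y)}\le\xi_j(\abs{F_j(x)-F_j(y)})$. Thus
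$\norm{f(x)-f(y)}_1\le d(x,y)^\alpha$. Since 0 is a median of $f_j(X)$,
\[
\E\abs{f_j(X)-f_j(X')}\ge\E\abs{f_j(X)}\ge\tfrac14\E\,\xi_j(\abs{F_j(X)-F_j(X')}).
\]
Summing over $j$ gives $\E\norm{f(X)-f(X')}_1\ge1/(8L)$.

Append zero coordinates so that $f$ has $k'=\max\{k,n\}$ of them. By
proposition~\ref{prop:poincare},
\[
\frac{D^{1-\alpha}}{\sqrt n}+\frac{k'}n\Big(\frac nD\Big)^\alpha
\ge(CL\sqrt{\ln D})^{-A}\ge\frac2{\ln^An}
\]
for large $N$. The first term on the left is at most $1/\ln^An$, so
\[
k'\ge\frac{n^{1-\alpha}D^\alpha}{\ln^An}\ge\frac{n^{c_-}}{\ln^Cn},
\]
where we used $1-\alpha+\alpha c_+=c_-$. The right side exceeds $n$, so $k'=k$.
\end{proof}

The next lemma carries both theorems over to an arbitrary transform.

\begin{lem}[Comparison with Powers]\label{lem:powers}
Let $\mu$ be a transform and $0<\beta<1$.
\begin{enumerate}
\item If $\alpha(\mu)<\beta$, every finite $P\subset\ell_1$ has a map $x\mapsto x'$ into
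some $\ell_1^{D'}$ such that $\norm{x'-y'}_1^\beta$ and $\mu(\norm{x-y}_1)$ agree within a
factor depending only on $\mu$ and $\beta$.
\item If $\alpha(\mu)>\beta$, then for every $D\ge1$ there is $t_0>0$ such that
$s\le\mu(st_0)/\mu(t_0)\le s^\beta$ for $1/D\le s\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
In the first case, $\nu=\mu^{1/\beta}$ satisfies $\nu(\lambda t)\le K\lambda^\theta\nu(t)$
for all $t>0$ and $\lambda\ge1$, with some $K$ and some $\theta<1$. Consider
\[
\tilde\nu(t):=\sum_{i\in\Z}\big(\nu(2^i)-\nu(2^{i-1})\big)\psi(t/2^i).
\]
The terms with $2^i\le t$ sum to between $\nu(t)/(4K)$ and $\nu(t)$. The others sum to at
most $K\nu(t)\sum_{2^i>t}(t/2^i)^{1-\theta}$. So $\tilde\nu$ is comparable to $\nu$.
By~\eqref{eq:parity}, the metric $\tilde\nu(\norm{x-y}_1)$ on $P$ is a nonnegative
combination of the finitely many cut metrics of $P$. It therefore embeds isometrically in
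some $\ell_1^{D'}$.

In the second case, put $g(t)=\mu(t)/t^\beta$. There are $t_1<t_2$ with
$g(t_2)\ge Dg(t_1)$. Let $t_0$ maximize $g$ on $[t_1,t_2]$. Concavity gives
$D\le g(t_0)/g(t_1)\le t_0/t_1$. Hence $g(st_0)\le g(t_0)$ for $1/D\le s\le1$, which is
the upper bound. The lower bound is concavity again.
\end{proof}

Let $c(\mu)$ be the infimum of the exponents $c$ for which some fixed $L$
allows~\eqref{eq:goal} for all $N$-point subsets of $\ell_1$, with $\rho$ given by the
1-norm and $k=O(\ln^cN)$.

\begin{thm}[The Three Regimes]\label{thm:regimes}
Let $\mu$ be a transform of index $\alpha$.
\begin{enumerate}
\item If $\alpha\le1/2$, then $c(\mu)=1$.
\item If $1/2<\alpha<1$, then $1<c_-(\alpha)\le c(\mu)\le c_+(\alpha)$.
\item If $\alpha=1$, then $c(\mu)=\infty$.
\end{enumerate}
The lower bounds in the last two regimes hold for all coordinatewise metrics.
\end{thm}

\begin{proof}
Comparing volumes for $N$ equidistant points gives $(1+2L)^k\ge N$, so $c(\mu)\ge1$. If
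$\max\{\alpha,1/2\}<\beta<1$, the first part of lemma~\ref{lem:powers} and
theorem~\ref{thm:upper} give $c(\mu)\le c_+(\beta)$.

If $1/2<\beta<\alpha$, take the set of theorem~\ref{thm:lower} for the exponent $\beta$.
Scale it so that its 1-norm distances are $t_0\,d(x,y)$, with $t_0$ from the second part
of the lemma. The nonzero values of $d$ lie in $[1/D,1]$. So~\eqref{eq:goal}
implies~\eqref{eq:weak}, with exponent $\beta$, for the metric $\rho/(L\mu(t_0))$. Thus
$c(\mu)\ge c_-(\beta)$. Now let $\beta$ tend to the ends of these ranges.
\end{proof}

\begin{cor}[Powers of the $p$-Norm]\label{cor:lp}
Let $1\le p<2$ and $0<\theta\le1$. The metrics $\norm{x-y}_p^\theta$ on $N$-point subsets
of $\ell_p$ all embed with bounded distortion into $\ell_p^k$ with $k=O(\ln N)$ if and
only if $\theta\le p/2$.
\end{cor}

\begin{rem}
The endpoint $\theta=1$ is the case raised in~\cite{NR}. The point of the corollary is
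that the failure persists under snowflaking, all the way down to $p/2$.
\end{rem}

\begin{proof}
If $\theta\le p/2$, the metric is Euclidean~\cite{Schoenberg}, and~\cite{JL,FLM} apply.
Otherwise fix $\alpha\in(1/2,\theta/p)$. On $\{-1,1\}^D$, the metric is a multiple of
$d^{\theta/p}$, which lies between $d$ and $d^\alpha$. By Johnson and
Schechtman~\cite{JS}, $\ell_p^k$ embeds with distortion 2 into $\ell_1^{k'}$ with
$k'\le C(p)k$. Theorem~\ref{thm:lower} now applies, and $c_-(\alpha)>1$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

Throughout this section, $P\subset\R^D$ is finite with doubling dimension at most $h$,
where $h\ge2$. We fix $\epsilon,\tau\in(0,1/2)$ and $T\ge1$, and we let $Q$ be a maximal
$\tau$-separated subset of $P$. Iterating the doubling condition shows that, for $r\ge s$,
\begin{equation}\label{eq:packing}
\text{a ball of radius $r$ contains at most $(4r/s)^h$ points of an $s$-separated set.}
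\end{equation}
The number of coordinates will be
\begin{equation}\label{eq:m}
m=\Big\lceil C(\epsilon,T)\,\frac h\tau\ln\frac h\tau\Big\rceil\ge3.
\end{equation}

We first sample parities on the net. To make the count depend on $h$ alone, we localize
them to balls with random radii and apply the local lemma, a strategy used
in~\cite{GKL,BRS}.

\begin{lem}[Sampling]\label{lem:sampling}
There is $f_0:Q\to\{-1/m,1/m\}^m$ such that, whenever $t=\norm{p-p'}_1\le T+1$,
\[
\big|\norm{f_0(p)-f_0(p')}_1-\psi(t)\big|\le\epsilon\psi(t)+\tau.
\]
In particular, $\norm{f_0(p)-f_0(p')}_1\le2\min\{1,\norm{p-p'}_1\}+\tau$ for all
$p,p'\in Q$.
\end{lem}

\begin{proof}
Let $a=4h$ and $R=32h(T+1)/\epsilon$, and fix a maximal $R$-separated set of centers in
$P$. At each center $z$, independently, let balls arrive in time as a Poisson process,
with radii $s\in[0,2R]$ at intensity $(a/R)e^{-as/R}\,ds$. Give each ball its own
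independent random parity. Let $g(p)$ be the value at $p$ of the parity of the first ball
that contains $p$.

Fix $p,p'$ at distance $t\le T+1$. Balls at $z$ that contain $p$ arrive at rate
\[
w_z=\big(e^{-a\norm{p-z}_1/R}-e^{-2a}\big)_+,
\]
and we define $w_z'$ in the same way for $p'$. The two points use different balls with
probability
\[
\frac{\sum_z\abs{w_z-w_z'}}{\sum_z\max\{w_z,w_z'\}}.
\]
The denominator is at least $e^{-a}-e^{-2a}\ge2\cdot8^he^{-2a}$. By~\eqref{eq:packing},
the numerator has at most $2\cdot8^h$ nonzero terms, and each is at most
$(at/R)(\max\{w_z,w_z'\}+e^{-2a})$. The probability is therefore at most $2at/R$. This is
at most $\epsilon\psi(t)/2$, because $\psi(t)\ge t/(2(T+1))$. By~\eqref{eq:parity},
\[
\psi(t)\le\E\abs{g(p)-g(p')}\le(1+\epsilon/2)\psi(t).
\]

Let $f_0$ consist of $m$ independent copies of $g/m$. By Bernstein's inequality, the
desired estimate fails for $(p,p')$ with probability at most $2e^{-\epsilon\tau m/18}$.
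This event is determined by the processes at centers within $3R$ of $p$. It is thus
independent of the family of events for pairs not contained in the ball of radius $7R$
about $p$. That ball contains at most $(28R/\tau)^{2h}$ pairs. The Lov\'asz local
lemma~\cite{EL} gives an outcome with no failure once
$8(28R/\tau)^{2h}e^{-\epsilon\tau m/18}\le1$, and~\eqref{eq:m} ensures this. The last
assertion follows since $\norm{f_0(p)-f_0(p')}_1\le2$ for every pair.
\end{proof}

\begin{lem}[Smoothing]\label{lem:smoothing}
Suppose $f_0:Q\to\R^m$ satisfies $\norm{f_0(p)-f_0(p')}_1\le2\norm{p-p'}_1+\tau$. There is
$f:P\to\R^m$ such that
\begin{align*}
\norm{f(x)-f_0(p)}_1&\le C\tau&&\text{if $p\in Q$ and $\norm{x-p}_1\le\tau$},\\
\norm{f(x)-f(x')}_1&\le C\sqrt{\ln m}\,\min\{\sqrt{\tau t},\sqrt h\,t\}
&&\text{if $t=\norm{x-x'}_1\le\tau$}.
\end{align*}
\end{lem}

\begin{rem}
The proof works for any finite metric space $P$ of doubling dimension at most $h$.
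\end{rem}

\begin{proof}
Let $q=1+1/\ln m$, so that $\norm v_q\le\norm v_1\le e\norm v_q$ on $\R^m$. We use the
uniform convexity inequality~\cite{BCL}, valid for $1<q\le2$:
\begin{equation}\label{eq:BCL}
\Big\lVert\frac{u+v}2\Big\rVert_q^2+(q-1)\Big\lVert\frac{u-v}2\Big\rVert_q^2
\le\frac{\norm u_q^2+\norm v_q^2}2.
\end{equation}
Write $r_x(p)=\norm{x-p}_1$. For $y\in\R^m$ and a probability vector $\pi$ on $Q$, with
entropy $\Ent(\pi)=-\sum_p\pi(p)\ln\pi(p)$, define
\[
\cL_x(y,\pi):=\sum_{p\in Q}\pi(p)\big(\norm{y-f_0(p)}_q^2-10\,r_x(p)^2\big)
+\frac{\tau^2}h\Ent(\pi).
\]
For each $y$, the maximum over $\pi$ is attained at a Gibbs measure with full support. The
maximum value is a differentiable, convex, coercive function of $y$. Let $f(x)$ minimize
it, and let $\pi_x$ be the Gibbs measure there. The gradient of $\cL_x(\cdot,\pi_x)$
vanishes at $f(x)$, so we have a saddle point:
\begin{equation}\label{eq:saddle}
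\cL_x(f(x),\pi)\le\cL_x(f(x),\pi_x)\le\cL_x(y,\pi_x)\qquad\text{for all $y$ and $\pi$}.
\end{equation}

We first locate this point. By~\eqref{eq:packing},
\[
\sum_{p\in Q}e^{-hr_x(p)^2/\tau^2}\le\sum_{j\ge0}\big(4(j+1)e^{-j^2}\big)^h\le8^h.
\]
The Gibbs inequality then gives $(\tau^2/h)\Ent(\pi)\le\sum\pi r_x^2+3\tau^2$ for every
$\pi$. Let $p_0\in Q$ have $r_x(p_0)\le\tau$. Then
$\norm{f_0(p_0)-f_0(p)}_q^2\le8r_x(p)^2+18\tau^2$. In~\eqref{eq:saddle}, take $\pi$ to be
the point mass at $p_0$ and $y=f_0(p_0)$. The result is
\begin{equation}\label{eq:located}
\norm{f(x)-f_0(p_0)}_q^2+\sum_p\pi_x(p)r_x(p)^2\le31\tau^2,
\end{equation}
which proves the first claim.

Now let $t=\norm{x-x'}_1\le\tau$. Write $y,\pi,r$ for $f(x),\pi_x,r_x$, and use primes for
$x'$. Apply~\eqref{eq:BCL} at the midpoint of $y$ and $y'$, and use the explicit form of
the Gibbs measure, to find
\begin{align*}
\cL_x(y',\pi)&\ge\cL_x(y,\pi)+\frac{q-1}2\norm{y-y'}_q^2,\\
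\cL_x(y,\pi')&=\cL_x(y,\pi)-\frac{\tau^2}h\sum\pi'\ln\frac{\pi'}\pi.
\end{align*}
Subtract the second line from the first, and add the same inequality with $x$ and $x'$
exchanged. Only the distance terms of $\cL$ survive:
\begin{equation}\label{eq:stable}
(q-1)\norm{y-y'}_q^2+\frac{\tau^2}h\sum(\pi-\pi')\ln\frac\pi{\pi'}
\le10\sum(\pi-\pi')(r'^2-r^2).
\end{equation}
Define $\Delta\ge0$ by $\Delta^2=\sum(\pi-\pi')^2/(\pi+\pi')$, so that $\Delta^2\le2$. The
logarithmic mean is at most the arithmetic mean, so the sum on the left
of~\eqref{eq:stable} is at least $2\Delta^2$. Also $\abs{r'^2-r^2}\le t(r+r')$,
and~\eqref{eq:located} with $\abs{r-r'}\le\tau$ gives
$\sum(\pi+\pi')(r+r')^2\le500\tau^2$. By Cauchy--Schwarz, the right side
of~\eqref{eq:stable} is at most $230\,t\tau\Delta$. Hence
\[
(q-1)\norm{y-y'}_q^2\le230\,t\tau\Delta-\frac{2\tau^2}h\Delta^2\le C\min\{\tau t,\ ht^2\}.
\]
The first bound in the minimum uses $\Delta^2\le2$, and the second maximizes the quadratic
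in $\Delta$.
\end{proof}

\begin{prop}[One Scale]\label{prop:scale}
Put $\omega(t):=C\sqrt{\ln m}\,\min\{\sqrt{\tau t},\sqrt h\,t\}$, with $C$ a suitable
absolute constant. There is $f:P\to\R^m$ such that, writing $t=\norm{x-y}_1$,
\begin{align}
\norm{f(x)-f(y)}_1&\le2\min\{1,t\}+\omega(t)&&\text{for all $t$},\label{eq:scale1}\\
\big|\norm{f(x)-f(y)}_1-\psi(t)\big|&\le\epsilon\psi(t)+\omega(t)&&\text{for $t\le T$}.
\label{eq:scale2}
\end{align}
\end{prop}

\begin{proof}
Apply lemma~\ref{lem:smoothing} to the map of lemma~\ref{lem:sampling}. If $t\le\tau$,
both $\norm{f(x)-f(y)}_1$ and $\psi(t)$ are at most $\omega(t)$. If $t>\tau$, choose
$p,p'\in Q$ within $\tau$ of $x,y$. Passing to $p,p'$ and $f_0$ changes $t$, $\psi(t)$,
and the distance between the images by $O(\tau)$. This is absorbed by $\omega(t)$, and
lemma~\ref{lem:sampling} finishes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

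The goal of this section is the following inequality, which limits how far a H\"older map
with few coordinates can separate a typical pair of points.

\begin{prop}[Typical Pairs Collapse]\label{prop:poincare}
Let $1/2<\alpha<1$, $D\ge3$, $\ell=\ln D$, and $10^5\ell^3\le n\le D$. There are a set
$P\subset\{-1,1\}^D$ with $\abs P\le(D+1)^{17n}$ and a random point $X\in P$, each of
whose coordinates is a uniform sign, with the following property. Suppose $n\le k\le D$
and
\[
\zeta:=\frac{D^{1-\alpha}}{\sqrt n}+\frac kn\Big(\frac nD\Big)^\alpha\le1.
\]
If $f:P\to\R^k$ satisfies $\norm{f(x)-f(y)}_1\le d(x,y)^\alpha$, and $X'$ is an
independent copy of $X$, then
\[
\E\norm{f(X)-f(X')}_1\le C\sqrt\ell\;\zeta^{(2\alpha-1)/(6\alpha)}.
\]
\end{prop}

We keep these hypotheses for the rest of the paper. Set $\kappa=8\sqrt{\ell/n}$ and
$\Lambda=5\sqrt\ell$. Let $G$ be the $D\times n$ matrix whose rows are the unit vectors
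$g_i$ of lemma~\ref{lem:normals}, so that $\abs{\ip{g_i}{g_l}}\le\kappa<1$ for $i\ne l$.
Let $H\subset\R^D$ be the range of $G$. We write $w,w'$ for independent standard Gaussian
vectors in $\R^n$, and $\varphi$ for the standard normal density.

A \emph{cell} is a vector $\sgn(b)$, where $b\in H$ has no zero coordinate. Since $D$
hyperplanes cut $\R^n$ into at most $\sum_{i\le n}\binom Di$ regions, there are at most
$(D+1)^n$ cells. Let $P$ consist of the sign vectors that differ from a cell in at most
$16n$ places, and let $X=\sgn(Gw)$. The bound on $\abs P$ follows.

Extend $f$ to $\{-1,1\}^D$ by giving it, off $P$, one fixed value from $f(P)$. Then
$\norm{f(x)-f(y)}_1\le1$ for all sign vectors $x,y$. For $b\in\R^D$, define
\begin{gather*}
x(b,w):=\sgn(b+Gw),\qquad\Phi(b):=\E f(x(b,w)),\\
v_j(b):=\E\big[f_j(x(b,w))\,w\big]\in\R^n,\qquad V(b):=\sum_{j=1}^k\abs{v_j(b)}.
\end{gather*}
We shall show that $V$ is small on $H$. Let $\Delta_if(x)$ be the value of $f$ at $x$ with
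$x_i$ set to $1$, minus its value with $x_i$ set to $-1$.

\begin{lem}[Gradients Come from Jumps]\label{lem:jumps}
The map $\Phi$ is continuously differentiable, and
\begin{align}
\partial_i\Phi(b)&=\varphi(b_i)\,\E\big[\Delta_if(x(b,w))\bigm|\ip{g_i}w=-b_i\big],
\label{eq:jump}\\
v_j(b)&=\sum_{i=1}^D\partial_i\Phi_j(b)\,g_i.\label{eq:gradient}
\end{align}
Consequently,
\begin{align}
\big|\partial_i\Phi_j(b)-\ip{v_j(b)}{g_i}\big|&\le\kappa\norm{\nabla\Phi_j(b)}_1
&&\text{for $b\in\R^D$},\label{eq:recover}\\
\norm{\partial_i\Phi(b)}_1&\le\varphi(b_i)D^{-\alpha}&&\text{for $b\in H$}.\label{eq:edge}
\end{align}
\end{lem}

\begin{proof}
Up to a term independent of $b_i$, the value $\Phi(b)$ equals
\[
\int_{-b_i}^\infty\varphi(s)\,\E\big[\Delta_if(x(b,w))\bigm|\ip{g_i}w=s\big]\,ds,
\]
and the integrand does not involve $b_i$. Given $\ip{g_i}w=s$, each $\ip{g_l}w$ with
$l\ne i$ is a nondegenerate Gaussian. By dominated convergence, the integrand is
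continuous in $(b,s)$. This proves~\eqref{eq:jump} and the continuity of the partial
derivatives.

Next differentiate $\Phi_j(b+Gu)=\E f_j(x(b,w+u))$ at $u=0$. The chain rule on the left
and the Gaussian density on the right give~\eqref{eq:gradient}. Taking the inner product
with $g_i$ gives~\eqref{eq:recover}. If $b\in H$, the two sign vectors compared
in~\eqref{eq:jump} are almost surely cells at distance $1/D$, which
gives~\eqref{eq:edge}.
\end{proof}

Fix $b\in H$. We measure the weight that the coordinates of $f$ put on their $m$ most
important hyperplanes by
\[
S_m:=\sum_{j=1}^k\ \max_{\abs I\le m}\ \sum_{i\in I}\abs{\partial_i\Phi_j(b)}.
\]

\begin{lem}[Many Hyperplanes]\label{lem:many}
For $2\le m\le D$, we have $S_m\le C\ell^{3/2}m^{1-\alpha}$.
\end{lem}

\begin{proof}
Let the sets $I_j$ attain the maxima. We pass to the scale $1/m$, at which only a few
hyperplanes of each $I_j$ are visible. Put
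\[
B:=mb+\sqrt{m^2-1}\;Gw'\in H.
\]
The vector $(\sqrt{m^2-1}\,w'+w)/m$ is a standard Gaussian, so $\Phi(b)=\E\Phi(B)$. This
identity holds for every $b\in\R^D$, and the derivatives of $\Phi$ are bounded. Hence
\begin{equation}\label{eq:zoom}
\partial_i\Phi(b)=m\,\E\,(\partial_i\Phi)(B).
\end{equation}

Each $B_i$ has density at most $1/(2m)$. By~\eqref{eq:edge},
\begin{equation}\label{eq:localjumps}
\E\sum_j\norm{\nabla\Phi_j(B)}_1\le D^{1-\alpha}/m.
\end{equation}
The vectors $x(B,w)$ and $\sgn B$ are almost surely cells. They can differ at $i$ only if
$\abs{B_i}\le\abs{\ip{g_i}w}$, so their expected distance is at most $1/m$. Apply
lemma~\ref{lem:correlation} to $f(x(B,w))-f(\sgn B)$ with $B$ fixed, and then use Jensen's
inequality:
\begin{equation}\label{eq:localgradient}
\E V(B)\le\Lambda m^{-\alpha}+D^{-10}.
\end{equation}

Call $i$ \emph{visible} if $\abs{B_i}\le\Lambda$. This confines $\ip{g_i}{w'}$ to an
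interval of length at most $3\Lambda/m$. Take $r=\lceil120\ell\rceil$ in
lemma~\ref{lem:few}. With probability at least $1-D^{-9}$, every $I_j$ contains fewer than
$r$ visible indices. On that event, use~\eqref{eq:recover} for the visible indices
and~\eqref{eq:edge} for the others:
\[
\sum_j\sum_{i\in I_j}\abs{\partial_i\Phi_j(B)}
\le r\Big(V(B)+\kappa\sum_j\norm{\nabla\Phi_j(B)}_1\Big)+D\varphi(\Lambda).
\]
The left side never exceeds $D$, and $\varphi(\Lambda)\le D^{-12}$. Taking expectations
and using~\eqref{eq:zoom}--\eqref{eq:localgradient},
\[
S_m\le r\Lambda m^{1-\alpha}+r\kappa D^{1-\alpha}+CD^{-7}.
\]
Since $\kappa D^{1-\alpha}\le8\sqrt\ell\,\zeta\le8\sqrt\ell$, the lemma follows.
\end{proof}

So far only the cells have been used. The other points of $P$ enter now, and so does the
size of $k$.

\begin{lem}[One Hyperplane]\label{lem:one}
We have $S_1\le C\sqrt\ell\,\zeta$.
\end{lem}

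\begin{proof}
Let $i(j)$ maximize $\abs{\partial_i\Phi_j(b)}$. Put $K=\{i(1),\dots,i(k)\}$ and
$\gamma=n/k$. Consider any $b'=b+\gamma\eta$, where $\eta\in[-1,1]^D$ is supported on $K$.

The vectors $x(b',w)$ and $x(b,w)$ can differ only at indices $l\in K$ with
$\abs{b_l+\ip{g_l}w}\le\gamma$. Let $Z$ count these indices. Then $\E Z\le n$, and
lemma~\ref{lem:few} gives $\Prob\{Z\ge16n\}\le D^{-10}$. Almost surely $x(b,w)$ is a cell,
so $x(b',w)\in P$ when $Z<16n$. By Jensen's inequality,
\[
\E\norm{f(x(b',w))-f(x(b,w))}_1\le(n/D)^\alpha+D^{-10}\le2(n/D)^\alpha.
\]
Together with lemma~\ref{lem:correlation}, this yields
\begin{equation}\label{eq:shift}
\norm{\Phi(b')-\Phi(b)}_1\le2(n/D)^\alpha,\qquad
\sum_j\abs{v_j(b')-v_j(b)}\le3\Lambda(n/D)^\alpha.
\end{equation}

We also need to bound the jumps at $b'$. Fix $i$ and condition on $\ip{g_i}w=-b_i'$.
Almost surely, some cell agrees with $x(b,w)$ outside the coordinate $i$. Let $Z_i$ be the
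count $Z$ with the index $i$ omitted. If $Z_i<16n$, both vectors compared in
$\Delta_if(x(b',w))$ lie in $P$. By~\eqref{eq:jump} and the conditional part of
lemma~\ref{lem:few},
\[
\norm{\partial_i\Phi(b')}_1\le\varphi(b_i')D^{-\alpha}+D^{-10}\le D^{-\alpha}.
\]
Thus $\sum_j\norm{\nabla\Phi_j}_1\le D^{1-\alpha}$ at both $b$ and $b'$.
Applying~\eqref{eq:recover} at both points, and then~\eqref{eq:shift},
\begin{equation}\label{eq:persist}
\sum_j\big|\partial_{i(j)}\Phi_j(b')-\partial_{i(j)}\Phi_j(b)\big|
\le3\Lambda(n/D)^\alpha+2\kappa D^{1-\alpha}\le C\sqrt\ell\,\zeta.
\end{equation}
In other words, the coordinates keep responding to the same hyperplanes after the shift.

Now take the $\eta_i$, for $i\in K$, independent and uniform on $[-1,1]$. Integration by
parts in $\eta_i$ gives
\[
\E\big[\eta_i\big(\Phi_j(b')-\Phi_j(b)\big)\big]
=\gamma\,\E\Big[\frac{1-\eta_i^2}2\,\partial_i\Phi_j(b')\Big].
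\]
The weight $(1-\eta_i^2)/2$ lies in $[0,1/2]$ and has mean $1/3$. Therefore
\[
\frac13\abs{\partial_i\Phi_j(b)}\le\frac1\gamma\E\abs{\Phi_j(b')-\Phi_j(b)}
+\frac12\E\abs{\partial_i\Phi_j(b')-\partial_i\Phi_j(b)}.
\]
Set $i=i(j)$ and sum over $j$. By~\eqref{eq:shift} and~\eqref{eq:persist},
$S_1\le6(k/n)(n/D)^\alpha+C\sqrt\ell\,\zeta$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:poincare}]
Fix $b\in H$, and choose unit vectors $\theta_j$ with
$\ip{v_j(b)}{\theta_j}=\abs{v_j(b)}$. By~\eqref{eq:gradient},
\[
\abs{v_j(b)}=\sum_i\partial_i\Phi_j(b)\ip{g_i}{\theta_j}.
\]
For each $j$, rank the indices by decreasing $\abs{\ip{g_i}{\theta_j}}$. Group the ranks
into the blocks $[m,2m)$, where $m\le D$ runs over $1,2,4,\dots$.
Lemma~\ref{lem:normals} and~\eqref{eq:edge} give
\[
V(b)\le8\sum_m\frac{S_m}{\sqrt m}+\kappa D^{1-\alpha}.
\]
Since $S_m\le mS_1$, lemmas~\ref{lem:many} and~\ref{lem:one} give
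$S_m\le C\ell^{3/2}\min\{m\zeta,m^{1-\alpha}\}$. Because $\alpha>1/2$, the resulting
bounds on $S_m/\sqrt m$ decay geometrically on both sides of $m=\zeta^{-1/\alpha}$. Hence
\[
V(b)\le V_*:=C\ell^{3/2}\zeta^{1-1/(2\alpha)}\qquad\text{for all $b\in H$}.
\]

It remains to pass from gradients to distances. We may assume $V_*\le1$, since the
conclusion is otherwise trivial. For $0<\sigma\le1$ and $u\in\R^n$, let
\[
\tilde f(u):=\Phi(Gu/\sigma)=\E f\big(\sgn(G(u+\sigma w'))\big).
\]
By~\eqref{eq:gradient}, $\sum_j\abs{\nabla\tilde f_j(u)}\le V_*/\sigma$ everywhere. The
signs of $\ip{g_i}w$ and $\ip{g_i}{w+\sigma w'}$ differ with probability
$\arctan(\sigma)/\pi$, so
\[
\E\norm{\tilde f(w)-f(X)}_1\le\sigma^\alpha\le\sqrt\sigma.
\]
We finish with the rotation argument of Maurey and Pisier~\cite{Pisier}. At each time $s$,
the path $w\cos s+w'\sin s$ and its velocity are independent standard Gaussian vectors.
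Integrating over $0\le s\le\pi/2$ gives
$\E\abs{\tilde f_j(w)-\tilde f_j(w')}\le2\E\abs{\nabla\tilde f_j(w)}$. Altogether,
\[
\E\norm{f(X)-f(X')}_1\le2\sqrt\sigma+2V_*/\sigma.
\]
The choice $\sigma=V_*^{2/3}$ gives $4V_*^{1/3}$, which is the stated bound.
\end{proof}

\appendix
\section{Nearly Orthogonal Vectors and Gaussian Estimates}\label{app}

Recall that $\ell=\ln D$, $10^5\ell^3\le n\le k\le D$, $\kappa=8\sqrt{\ell/n}$, and
$\Lambda=5\sqrt\ell$.

\begin{lem}[The Normals]\label{lem:normals}
There are unit vectors $g_1,\dots,g_D\in\R^n$ with $\abs{\ip{g_i}{g_l}}\le\kappa$ for
$i\ne l$, such that for every unit vector $\theta$ and every $m\le D$, the $m$th largest
of the numbers $\abs{\ip{g_i}\theta}$ is at most $8/\sqrt m+\kappa$.
\end{lem}

\begin{proof}
Give the $g_i$ independent uniform entries $\pm1/\sqrt n$. By Hoeffding's inequality, the
first property fails with probability at most $D^2e^{-n\kappa^2/2}=D^{-30}$.

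Let $S$ be a fixed signed sum of $m$ distinct vectors $g_i$. The unit sphere has a
$\frac12$-net of at most $5^n$ points, so Hoeffding's inequality gives
$\Prob\{\abs S>s\}\le5^ne^{-ns^2/(8m)}$. For $s=8\sqrt m+m\kappa$, this is at most
$5^ne^{-8n-8m\ell}$. There are at most $(2D)^m$ such sums. By a union bound over them and
over $m$, with probability greater than $1/2$ all of them satisfy
$\abs S\le8\sqrt m+m\kappa$. Given $\theta$, apply this to the $m$ vectors with the
largest $\abs{\ip{g_i}\theta}$, with matching signs.
\end{proof}

\begin{lem}[Few Nearby Hyperplanes]\label{lem:few}
Let $I\subset\{1,\dots,D\}$, and let $U_l$, for $l\in I$, be intervals of length at most
$\delta$. Let $Z$ count the $l\in I$ with $\ip{g_l}w\in U_l$. For every integer
$r\ge\max\{10\ell,8\delta\abs I\}$, every $i\notin I$, and every $s\in\R$,
\[
\Prob\{Z\ge r\}\le D^{-10}\qquad\text{and}\qquad
\varphi(s)\,\Prob\{Z\ge r\mid\ip{g_i}w=s\}\le D^{-10}.
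\]
\end{lem}

\begin{proof}
Let $q=\lceil10\ell\rceil$, so that $q\le r$ and $q\kappa\le1/2$. The Gram matrix of any
$q+1$ or fewer of the $g_l$ has all eigenvalues at least $1/2$. The corresponding
variables $\ip{g_l}w$ thus have joint density at most 1. Hence
\[
\Prob\{Z\ge r\}\le\binom rq^{-1}\E\binom Zq\le\binom rq^{-1}\binom{\abs I}q\delta^q
\le\Big(\frac{e\delta\abs I}r\Big)^q\le e^{-q}.
\]
The second bound is the same computation, using the joint density of $\ip{g_i}w$ and $q$
other variables, with the first held at $s$.
\end{proof}

\begin{lem}[Correlation with a Gaussian]\label{lem:correlation}
If $Y=Y(w)\in\R^k$ satisfies $\norm Y_1\le1$, then
\[
\sum_{j=1}^k\big|\E[Y_jw]\big|\le\Lambda\,\E\norm Y_1+D^{-10}.
\]
\end{lem}

\begin{proof}
For suitable fixed unit vectors $\theta_j$, the left side is
\[
\E\sum_jY_j\ip w{\theta_j}
\le\Lambda\,\E\norm Y_1+\sum_j\E\big(\abs{\ip w{\theta_j}}-\Lambda\big)_+.
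\]
The last sum is at most $2k\varphi(\Lambda)\le D^{-10}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Assouad} P. Assouad. Plongements lipschitziens dans $\R^n$.
\emph{Bull. Soc. Math. France} 111 (1983), 429--448.

\bibitem{BCL} K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and
smoothness inequalities for trace norms. \emph{Invent. Math.} 115 (1994), 463--482.

\bibitem{BG} Y. Bartal and L.-A. Gottlieb. Dimension reduction techniques for $\ell_p$
($1\le p\le2$), with applications. arXiv:1408.1789.

\bibitem{BRS} Y. Bartal, B. Recht, and L. J. Schulman. Dimensionality reduction: beyond
the Johnson--Lindenstrauss bound. \emph{Proc. SODA} (2011), 868--887.

\bibitem{Bourgain} J. Bourgain. On the distribution of the Fourier spectrum of Boolean
functions. \emph{Israel J. Math.} 131 (2002), 269--276.

\bibitem{BC} B. Brinkman and M. Charikar. On the impossibility of dimension reduction in
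$\ell_1$. \emph{J. ACM} 52 (2005), 766--788.

\bibitem{Casey} M. P. Casey. Linear dimension reduction approximately preserving a
function of the 1-norm. arXiv:1906.03536.

\bibitem{EL} P. Erd\H{o}s and L. Lov\'asz. Problems and results on 3-chromatic hypergraphs
and some related questions. \emph{Infinite and Finite Sets II}, North-Holland (1975),
609--627.

\bibitem{FJS} T. Figiel, W. B. Johnson, and G. Schechtman. Factorizations of natural
embeddings of $\ell_p^n$ into $L_r$, I. \emph{Studia Math.} 89 (1988), 79--103.

\bibitem{FLM} T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost
spherical sections of convex bodies. \emph{Acta Math.} 139 (1977), 53--94.

\bibitem{GK} L.-A. Gottlieb and R. Krauthgamer. A nonlinear approach to dimension
reduction. arXiv:0907.5477.

\bibitem{GKL} A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and
low-distortion embeddings. \emph{Proc. FOCS} (2003), 534--543.

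\bibitem{Indyk} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and
data stream computation. \emph{J. ACM} 53 (2006), 307--323.

\bibitem{JL} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a
Hilbert space. \emph{Contemp. Math.} 26 (1984), 189--206.

\bibitem{JS} W. B. Johnson and G. Schechtman. Embedding $\ell_p^m$ into $\ell_1^n$.
\emph{Acta Math.} 149 (1982), 71--85.

\bibitem{KN} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis.
\emph{Math. Ann.} 334 (2006), 821--852.

\bibitem{KOR} E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for
approximate nearest neighbor in high dimensional spaces. \emph{SIAM J. Comput.} 30 (2000),
457--474.

\bibitem{LMN} J. R. Lee, M. Mendel, and A. Naor. Metric structures in $L_1$: dimension,
snowflakes, and average distortion. arXiv:math/0407278.

\bibitem{LN} J. R. Lee and A. Naor. Embedding the diamond graph in $L_p$ and dimension
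reduction in $L_1$. \emph{Geom. Funct. Anal.} 14 (2004), 745--747.

\bibitem{Minty} G. J. Minty. On the extension of Lipschitz, Lipschitz--H\"older
continuous, and monotone functions. \emph{Bull. Amer. Math. Soc.} 76 (1970), 334--339.

\bibitem{NR} A. Naor and K. Ren. A threshold phenomenon for embeddings of Euclidean
snowflakes and impossibility of dimension reduction. arXiv:2609.01079.

\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces.
\emph{Lecture Notes in Math.} 1206, Springer (1986), 167--241.

\bibitem{Schoenberg} I. J. Schoenberg. Metric spaces and positive definite functions.
\emph{Trans. Amer. Math. Soc.} 44 (1938), 522--536.

\end{thebibliography}

\end{document}
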